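# On the order of the Poincaré constant of scale mixtures under log-concavity assumptions – Application to Liouville and elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=SZ$, with $S>0$ and $Z\in\mathbb R^n$ independent. Assume that $S$ or $\log S$ has a log-concave density, and that $Z$ is log-concave or is a linear image of the uniform distribution on a sphere ($n\ge2$). We determine the Poincaré and Cheeger constants of $X$ up to universal factors, in terms of those of $Z$ and of an explicit one-dimensional supremum. The result also covers a class of radial weights, constant in the bulk and of at most quadratic growth. Under the same assumption on the radial part, we obtain dimension-free two-sided formulas for elliptical distributions with any matrix parameter, and for Liouville distributions with parameters at least one. These measures need not be log-concave, yet half-spaces and Euclidean balls give their Cheeger constant up to a universal factor.

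## 1. Introduction

For a spherically contoured random vector $X$, the optimal Poincaré constant is well understood. By the argument of Bobkov [5], sharpened and extended to weights by Bonnefont, Joulin and Ma [8],
$$C_P(X)\asymp \lambda_{\max}(\operatorname{Cov}X)+C_P(\|X\|),\tag{1.1}$$
where $\asymp$ denotes equality up to universal factors. For log-concave vectors, Kannan, Lovász and Simonovits [13] conjectured that the first term alone suffices. This is known up to a factor $\log n$ [14], and a dimension-free bound has recently been announced, see [2].

Motivated by Global Sensitivity Analysis (GSA), Heredia [11] studied weighted Poincaré inequalities for elliptical and for multivariate Liouville distributions. Both are scale mixtures $X=SZ$. The scale is the Mahalanobis norm $\|X\|_{\Sigma^{-1}}$ in the first case and the sum of the coordinates in the second. The bounds of [11] are built on a Poincaré inequality for this scale, and they involve matrix weights adapted to the measure. Once converted to the Euclidean gradient, they can be too large by a factor of order $n$.

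This leads us to ask for the true order of the Poincaré constant of these distributions. We show that, when $S$ or $\log S$ is log-concave and the Liouville parameters are at least one, formula (1.1) holds unchanged. Thus the relevant one-dimensional variable is the Euclidean norm, although it plays no role in the definition of the measure. For an elliptical distribution the answer can be written as
$$C_P(X)\asymp \frac{m^2\lambda_{\max}(\Sigma)}{n}+\sup_{s\ge m}\frac{s^2}{\kappa(s)^2}\cdot\frac{\operatorname{tr}\Sigma+\kappa(s)\lambda_{\max}(\Sigma)}{n+\kappa(s)},\tag{1.2}$$
where $m$ is the median of $S$ and $\kappa(s)=-s\frac{d}{ds}\log\mathbb P(S>s)$. The last factor moves from the mean eigenvalue of $\Sigma$ towards the largest one as the tail steepens. In contrast with the spherical case, some assumption on $S$ is necessary for (1.1).

Apart from [5, 8, 11], the closest works we know are those of Huet [12] on log-concave functions of a norm, of Barthe and Wolff [3] on Dirichlet distributions, of Cattiaux, Guillin and Wu [10] on nearly radial measures, and of Bobkov and Ledoux [7] on weights for convex measures. To our knowledge, none gives two-sided estimates uniform in the dimension and in $\Sigma$ beyond log-concavity. Our main tools are isoperimetric theorems of Bobkov [4] and E. Milman [15, 16, 17], together with cut-off arguments in the spirit of Sodin [18].

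The paper is organized as follows. Section 2 contains the notation and tools. Section 3 proves the main result, Theorem 3.1, for general scale mixtures and with weights. Section 4 specializes it to elliptical and Liouville distributions. Section 5 is a digression on concentration and logarithmic Sobolev inequalities when $S$ and $Z$ are both log-concave. Section 6 gives the consequence for GSA.

## 2. Preliminaries

The letters $c,C$ denote positive universal constants, which we do not optimize. For a Lipschitz function $f$, we write $\|\nabla f\|(x)=\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$. For a measure $\nu$, the outer Minkowski content of a set $U$ is denoted $\nu^+(U)$.

**Definition 2.1.** Given a random vector $Y$ and a positive function $\omega$, let $C_P(Y,\omega)$ and $\psi(Y,\omega)$ be the least constants in $[0,\infty]$ such that, for all bounded Lipschitz $f$,
$$\operatorname{Var}f(Y)\le C_P(Y,\omega)\,\mathbb E\big[\omega(\|Y\|)^2\|\nabla f\|^2(Y)\big],$$
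$$\inf_{u\in\mathbb R}\mathbb E|f(Y)-u|\le\psi(Y,\omega)\,\mathbb E\big[\omega(\|Y\|)\|\nabla f\|(Y)\big].$$

We omit $\omega$ when it equals one. Then $\psi(Y)$ is the least constant in the isoperimetric inequality $\min(\nu(U),1-\nu(U))\le\psi(Y)\,\nu^+(U)$ for the law $\nu$ of $Y$. On the line, it is enough to test half-lines [6]. Applying the second inequality above to $f|f|$, where $f$ has median zero, gives Cheeger's inequality $C_P(Y,\omega)\le4\psi(Y,\omega)^2$.

We use the following results on a log-concave vector $Y$ with law $\nu$, possibly supported on an affine subspace.

* **Borell's lemma** [9]. For $q\ge p\ge1$, we have $(\mathbb E\|Y\|^q)^{1/q}\le C\frac qp(\mathbb E\|Y\|^p)^{1/p}$.
* **Bobkov's inequality** [4]. For every Borel set $U$ and every $r>0$,
$$2r\,\nu^+(U)\ge\nu(U)\log\frac1{\nu(U)}+\log\mathbb P(\|Y\|\le r).\tag{2.1}$$
* **Milman's theorem** [15, 17]. If the $r$-neighbourhood of every set of measure at least $1/2$ has measure at least $3/4$, then $\psi(Y)\le Cr$.
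* **Dimension one** [4]. The distribution and survival functions of $Y$ are log-concave, $C_P(Y)\le12\operatorname{Var}Y$, and the density at the median is of order $(\operatorname{Var}Y)^{-1/2}$.

We call $Z$ a *base vector* if it is log-concave and not almost surely zero, or if $Z=\Sigma^{1/2}\Theta$, where $\Sigma$ is positive definite and $\Theta$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. Put
$$M(p)=(\mathbb E\|Z\|^p)^{1/p}\quad(p\ge1),\qquad M(p)=M(1)\quad(0<p<1).$$
The next lemma, proved in the Appendix, contains all that we need about $Z$.

**Lemma 2.2.** *There is a universal constant $C_1\ge1$ such that, for every base vector and every $p\ge1$:*

1. *$M(2p)\le C_1M(p)$.*
2. *If $h\ge0$ is bounded, Lipschitz and vanishes on $\{\|z\|\le C_1M(p)\}$, then*
$$\mathbb Eh(Z)\le C_1\frac{M(p)}p\,\mathbb E\|\nabla h\|(Z).$$
3. *There is a set $U$ with $\mathbb P(Z\in U)\ge\frac12$ and $\mathbb P\big(\operatorname{dist}(Z,U)\ge\psi(Z)/C_1\big)\ge\frac14$.*

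By item 1 and the Paley–Zygmund inequality, with $C_2=4C_1^2$,
$$\mathbb P\big(\|Z\|\ge M(p)/2\big)\ge C_2^{-p},\qquad p\ge1.\tag{2.2}$$

A *scale* is a positive random variable $S$ whose density $\rho$ is continuous and positive on an interval $(s_-,s_+)$ and vanishes elsewhere. We denote its median by $m$ and set
$$\kappa(s)=\frac{s\rho(s)}{\mathbb P(S>s)},\qquad\text{so that}\qquad\int_\sigma^s\kappa(t)\frac{dt}t=\log\frac{\mathbb P(S>\sigma)}{\mathbb P(S>s)}.\tag{2.3}$$
Suprema over $s$ are always restricted to $(s_-,s_+)$. We call the scale *regular* if $S$ or $\log S$ has a log-concave density.

**Lemma 2.3.** *Let $S$ be a regular scale. Then $\kappa$ and $s\mapsto\mathbb P(S\le s)/\rho(s)$ are nondecreasing. Moreover, if $s\ge m$ and $\kappa(s)<1/4$, then*
$$\mathbb P\big(S\ge se^{1/(4\kappa(s))}\big)\ge\tfrac12\,\mathbb P(S>s).\tag{2.4}$$

*Proof.* The monotonicity follows from the log-concavity of the survival and distribution functions of $S$, or of $\log S$.

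If $S$ is log-concave, then $\kappa(s)/s$ is nondecreasing, and (2.3) gives $\kappa(m)\ge\log2$. In this case the last assertion is void. If $\log S$ is log-concave, the ratio of its density to its distribution function is nonincreasing. To the right of $\log s$, its density is therefore at most $2s\rho(s)=2\kappa(s)\mathbb P(S>s)$. This gives (2.4). ∎

Finally, set $r_0=mM(1)$. We call $\omega$ *admissible* if $\omega=1$ on $[0,r_0]$ and both functions
$$\omega(r)\qquad\text{and}\qquad\phi(r)=r/\omega(r)$$
are nondecreasing. Then $\omega(tr)\le t\omega(r)$ and $\phi(tr)\le t\phi(r)$ for $t\ge1$. The main examples are $\omega(r)=\max(1,r/r_0)^\theta$ with $0\le\theta\le1$.

## 3. Main results: two-sided estimates for scale mixtures

Throughout this section $X=SZ$, where the scale $S$ and the base vector $Z$ are independent, and $\omega$ is admissible. Define
$$B=\sup_{s\ge m}\frac{\phi\big(sM(\kappa(s))\big)}{\kappa(s)}.$$
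Taking $s=m$ shows that $B\ge r_0/\kappa(m)$.

**Theorem 3.1.** *If the scale is regular, then*
$$\psi(X,\omega)^2\asymp C_P(X,\omega)\asymp m^2C_P(Z)+C_P(\|X\|,\omega)\asymp m^2C_P(Z)+B^2 .$$
*The implied constants are universal, and the four quantities are finite or infinite together.*

We begin with the upper bound, which does not require regularity. Moving along a ray changes $X$ at speed $\|Z\|$, which may be much larger than its typical value. We therefore move along rays only when $\|Z\|$ is below a threshold of order $M(\kappa(s))$. Above the threshold we use the expansion of small sets for $Z$.

**Proposition 3.2.** *For every scale, regular or not,*
$$\psi(X,\omega)\le C\big(m\psi(Z)+A+B\big),\qquad\text{where }A=M(1)\sup_{s\le m}\frac{\mathbb P(S\le s)}{\rho(s)}.$$

*Proof.* Let $f$ be bounded and Lipschitz. Put $G(s,z)=\omega(s\|z\|)\|\nabla f\|(sz)$ and $\mathcal G=\mathbb EG(S,Z)$. For every $z$ and almost every $s$,
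$$|\partial_sf(sz)|\le\frac{\phi(s\|z\|)}s\,G(s,z)\le\|z\|\,G(s,z).\tag{3.1}$$

*Step 1: the region $S\le2m$.* Let $u(s)$ be the conditional mean of $f(sZ)$ given $\|Z\|\le2M(1)$, an event of probability at least $1/2$. For every real $v$ we have $|u(s)-v|\le2\,\mathbb E|f(sZ)-v|$. Hence
$$\mathbb E|f(sZ)-u(s)|\le3s\,\psi(Z)\,\mathbb EG(s,Z).$$
By (3.1),
$$|u(s)-u(m)|\le4M(1)\Big|\int_m^s\mathbb EG(\sigma,Z)\,d\sigma\Big|.$$
For $\sigma\le m$ we have $M(1)\mathbb P(S\le\sigma)\le A\rho(\sigma)$. For $m\le\sigma\le2m$ we have $\omega(\sigma M(1))\le2$, so $M(1)\mathbb P(S>\sigma)\le2B\rho(\sigma)$. Setting $H(s,z)=|f(sz)-u(m)|$ and using Fubini's theorem, we obtain
$$\mathbb E[H(S,Z);\,S\le2m]\le(6m\psi(Z)+4A+8B)\,\mathcal G.\tag{3.2}$$

*Step 2: quantile slices.* Let $s_0=s_-$, and define $s_j$ by $\mathbb P(S>s_j)=2^{-j}$ for $j\ge1$. Thus $s_1=m$. Put $I_j=(s_j,s_{j+1}]$ and
$$a_j=\mathbb E[H(S,Z);\,S\in I_j],\qquad e_j=\mathbb E[G(S,Z);\,S\in I_j].$$
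For $j\ge1$, let $J_j=[\max(s_{j-1},m),s_{j+1}]$ and $p_j=\max(1,\min_{J_j}\kappa)$. We claim that
$$\frac{\phi(sM(p_j))}{\kappa(s)}\le B\qquad\text{and}\qquad\frac{\phi(sM(p_j))}{p_j}\le4B,\qquad s\in J_j.\tag{3.3}$$
The first inequality holds because $M(p_j)\le M(\kappa(s))$.

For the second, let $\sigma$ be the largest point of $J_j$ with $\kappa(\sigma)\le p_j$. Then $M(\kappa(\sigma))=M(p_j)$. Also $\kappa>1$ on $(\sigma,s_{j+1}]$, so (2.3) gives $s_{j+1}\le4\sigma$. Therefore
$$\frac{\phi(sM(p_j))}{p_j}\le\frac{4\,\phi(\sigma M(\kappa(\sigma)))}{\kappa(\sigma)}\le4B.$$

If $p_1>1$, then $s_2\le2m$ by (2.3), and we set $j_0=2$. If $p_1=1$, we set $j_0=1$. In both cases (3.2) bounds $\sum_{j<j_0}a_j$. From now on fix $j\ge j_0$, and let $r=4C_1M(p_j)$.

*Step 3: large values of $\|Z\|$.* Let $\chi:\mathbb R^n\to[0,1]$ be $1/r$-Lipschitz, equal to zero for $\|z\|\le r$ and to one for $\|z\|\ge2r$. For $s\in I_j$, the function $h=H(s,\cdot)\chi$ satisfies
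$$\|\nabla h\|(z)\le\frac{s\,G(s,z)}{\omega(sM(p_j))}+\frac{H(s,z)}r .$$
We apply item 2 of Lemma 2.2 with $p=p_j$, use the second inequality in (3.3), and integrate over $s\in I_j$. This yields
$$\mathbb E[H(S,Z);\,S\in I_j,\ \|Z\|>2r]\le4C_1B\,e_j+\tfrac14a_j.\tag{3.4}$$

*Step 4: small values of $\|Z\|$.* Fix $z$ with $\|z\|\le2r$. For $s'\in I_{j-1}$ and $s\in I_j$,
$$H(s,z)\le H(s',z)+\int_{s'}^s|\partial_\sigma f(\sigma z)|\,d\sigma.$$
Average in $s'$ under the law of $S$ conditioned on $I_{j-1}$, and integrate against $\rho(s)\,ds$ on $I_j$. We get
$$\int_{I_j}H(s,z)\rho(s)\,ds\le\frac12\int_{I_{j-1}}H(s,z)\rho(s)\,ds+\int_{I_{j-1}\cup I_j}|\partial_\sigma f(\sigma z)|\,w(\sigma)\,d\sigma,$$
where
$$w(\sigma)=\mathbb P(S\in I_j,\,S>\sigma)\,\mathbb P(S<\sigma\mid S\in I_{j-1})\le\min\{\mathbb P(S>\sigma),\mathbb P(S\le\sigma)\}.$$
For $\sigma\ge m$, the last integrand is at most $8C_1B\,G(\sigma,z)\rho(\sigma)$, by (3.1) and the first inequality in (3.3). Values $\sigma<m$ occur only when $j=1$, and then $p_1=1$. There the integrand is at most $8C_1A\,G(\sigma,z)\rho(\sigma)$.

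Integrating in $z$ and adding (3.4) gives
$$a_j\le\tfrac23a_{j-1}+16C_1(A+B)(e_{j-1}+e_j),\qquad j\ge j_0.$$
Since $f$ is bounded, $\sum_ja_j$ is finite. Summing over $j$, we find
$$\mathbb E|f(X)-u(m)|=\sum_ja_j\le3\sum_{j<j_0}a_j+96C_1(A+B)\,\mathcal G.$$
Together with (3.2), this proves the proposition. ∎

*Proof of Theorem 3.1.* We use two elementary bounds on a random variable $\xi$. If $\mathbb P(\xi=0)\ge\eta$, then $\operatorname{Var}\xi\ge\eta\,\mathbb E\xi^2$. If $\mathbb P(\xi\le u)\ge\eta$ and $\mathbb P(\xi\ge u+d)\ge\eta'$ with $d\geq 0$, then $\operatorname{Var}\xi\ge\eta\eta'd^2$.

The second bound, item 3 of Lemma 2.2 and Cheeger's inequality show that $C_P(Z)\asymp\psi(Z)^2$. Lemma 2.3 gives $A=r_0/\kappa(m)\le B$. Clearly $P:=C_P(\|X\|,\omega)\le C_P(X,\omega)$. In view of Proposition 3.2 and Cheeger's inequality, it remains to prove
$$B^2\le CP\qquad\text{and}\qquad m^2\psi(Z)^2\le C\big(C_P(X,\omega)+B^2\big).\tag{3.5}$$

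**The radial term.** Fix $s\ge m$, and write
$$\kappa=\kappa(s),\qquad k=\max(2,2\kappa),\qquad b=M(k)/2,\qquad a=sb,\qquad V=\min(\|X\|/a,1).$$
Since $\phi(sM(\kappa))\le2\phi(a)$, it suffices to show that $P\ge c\,\phi(a)^2/\kappa^2$.

By (2.3) and Lemma 2.3,
$$\mathbb P(S>\sigma)\le(s/\sigma)^\kappa\,\mathbb P(S>s),\qquad0<\sigma\le s.\tag{3.6}$$
Hence $\mathbb E\min(S/s,1)^k\le\frac k{k-\kappa}\mathbb P(S>s)\le2\,\mathbb P(S>s)$. Moreover $V\le\min(S/s,1)\max(\|Z\|/b,1)$. Using also (2.2), we obtain
$$C_2^{-k}\,\mathbb P(S>s)\le\mathbb P(V=1)\le\mathbb EV^{2k}\le\mathbb EV^k\le4^k\,\mathbb P(S>s).\tag{3.7}$$
Let $K=96C_2$. For a function $f$ of one variable, we call $\mathbb E[(\omega f')^2(\|X\|)]$ its energy. There are three cases.

*Case 1: $\kappa\ge1/4$ and $a\ge Kr_0$.* Put $v=4r_0/a$ and $f(r)=(\min(r/a,1)^k-v^k)_+$. Then $f(\|X\|)=0$ on $\{S\le m,\ \|Z\|\le4M(1)\}$, an event of probability at least $3/8$.

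We have both $v\le4/K$ and $v\le8m/s$. By (3.6) with $\sigma=m$, and by (3.7),
$$v^{2k}\le(32/K)^k(m/s)^\kappa\le2(32C_2/K)^k\,\mathbb EV^{2k}\le\tfrac14\mathbb EV^{2k}.$$
Thus $\operatorname{Var}f(\|X\|)\ge\frac3{32}\mathbb EV^{2k}$. The energy of $f$ is at most $k^2\phi(a)^{-2}\,\mathbb EV^{2k-2}$. Hölder's inequality and (3.7) give
$$\mathbb EV^{2k-2}\le\Big(\frac{\mathbb EV^k}{\mathbb EV^{2k}}\Big)^{2/k}\mathbb EV^{2k}\le(4C_2)^2\,\mathbb EV^{2k}.$$
Since $k\le8\kappa$, we conclude that $P\ge c\,\phi(a)^2/\kappa^2$.

*Case 2: $\kappa\ge1/4$ and $a<Kr_0$.* Let $\kappa_1=\max(1,\kappa(m))$. Then $\phi(a)/\kappa\le4Kr_0/\kappa_1$. Define $s'$ by $\mathbb P(S>s')=3/4$. Inequality (3.6), written at $m$, gives $s'\le m(2/3)^{1/\kappa_1}$. Hence $m-s'\ge m/(3\kappa_1)$.

The function $f(r)=\min(r,2C_2r_0)$ has energy at most $4C_2^2$. By (2.2) and Markov's inequality, the event $M(1)/2\le\|Z\|\le2C_2M(1)$ has probability at least $1/(2C_2)$. On this event, comparing $S\le s'$ with $S\ge m$ gives
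$$\operatorname{Var}\big(f(\|X\|)\mid Z\big)\ge\tfrac18(m-s')^2\|Z\|^2.$$
It follows that $P\ge c\,r_0^2/\kappa_1^2$, as required.

*Case 3: $\kappa<1/4$.* Here $k=2$. Let $\ell=1/(4\kappa)$ and $f(r)=\min(\log_+(r/a),\ell)$. Inequality (3.6), written at $m$, gives $\mathbb P(S\le m/4)\ge1/4$. Also $\mathbb P(\|Z\|\le2M(2))\ge3/4$. Hence $f(\|X\|)=0$ with probability at least $3/16$.

By (2.2) and (2.4),
$$\mathbb Ef(\|X\|)^2\ge\ell^2\,\mathbb P(S\ge se^\ell)\,\mathbb P(\|Z\|\ge b)\ge c\,\ell^2\,\mathbb P(S>s).$$
The energy is at most $\phi(a)^{-2}\mathbb P(V=1)\le16\,\phi(a)^{-2}\mathbb P(S>s)$. Again $P\ge c\,\phi(a)^2/\kappa^2$. This proves the first part of (3.5).

**The term due to $Z$.** Let $U$ be given by item 3 of Lemma 2.2. Each of the events $\{Z\in U\}$ and $\{\operatorname{dist}(Z,U)\ge\psi(Z)/C_1\}$ meets $\{\|Z\|\le8M(1)\}$ in a set of probability at least $1/8$. In particular $m\psi(Z)\le16C_1r_0$. If $\kappa(m)\le1$, then $r_0\le B$ and we are done.

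If $\kappa(m)>1$, then $s_2\le m2^{1/\kappa(m)}\le m(1+1/\kappa(m))$. On the event $\{S\in I_1,\ \|Z\|\le8M(1)\}$ we therefore have
$$\|X\|\le16r_0,\qquad\|X-mZ\|\le8r_0/\kappa(m)\le8B.$$
Let $\pi$ be the nearest-point projection onto the centered ball of radius $16r_0$, and put $f(x)=\operatorname{dist}(\pi(x),mU)$. Then $\|\nabla f\|(x)\le\min(1,16r_0/\|x\|)$, so $\omega(\|x\|)\|\nabla f\|(x)\le16$. Since $\mathbb P(S\in I_1)=1/4$,
$$16^2\,C_P(X,\omega)\ge\operatorname{Var}f(X)\ge32^{-2}\big(m\psi(Z)/C_1-16B\big)_+^2 .$$
This proves the second part of (3.5), and the theorem. ∎

Without weights, the term due to $Z$ can be read from the covariance of $X$. We set $\lambda_{\max}(\operatorname{Cov}X)=\infty$ when $X$ is not square-integrable.

**Corollary 3.3.** *Assume that the scale is regular and that $C_P(Z)\le\tau\lambda_{\max}(\operatorname{Cov}Z)$ for some $\tau\ge1$. Then*
$$\tfrac12\big(\lambda_{\max}(\operatorname{Cov}X)+C_P(\|X\|)\big)\le C_P(X)\le C\tau\big(\lambda_{\max}(\operatorname{Cov}X)+C_P(\|X\|)\big).$$
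*Moreover, testing the isoperimetric inequality only on half-spaces and centered Euclidean balls determines $\psi(X)$ up to a factor $C\sqrt\tau$.*

*Proof.* The lower bound follows by testing truncated linear functions and radial functions. For the upper bound, combine Theorem 3.1 with
$$\operatorname{Cov}X\ge\mathbb ES^2\operatorname{Cov}Z\ge\tfrac12m^2\operatorname{Cov}Z.$$
The same argument and Cheeger's inequality on the line give
$$\psi(X)\le C\sqrt\tau\Big(\sup_{\|e\|=1}\psi(\langle X,e\rangle)+\psi(\|X\|)\Big).$$
The one-dimensional constants on the right are determined by half-lines. ∎

For every log-concave $Z$ one may take $\tau=C\log(n+1)$ by [14], and a universal $\tau$ according to the preprint [2]. Neither result is used below.

**Example 3.1 (an assumption on the scale is needed).** Let $n=2$ and $Z=\Sigma^{1/2}\Theta$, where $\Sigma$ has eigenvalues $\lambda_1>\lambda_2$. Let $S$ take the values $1$ and $\sqrt{\lambda_1/\lambda_2}$ with equal probabilities. Then $X$ is supported on two disjoint ellipses, so $C_P(X)=\infty$. However, the law of $\|X\|$ lives on a compact interval and dominates a multiple of Lebesgue measure there. Hence $C_P(\|X\|)<\infty$, and (1.1) fails.

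## 4. Elliptical and Liouville distributions

An elliptical distribution has density proportional to $g(\|x\|_{\Sigma^{-1}})$, where $\|x\|_{\Sigma^{-1}}^2=\langle\Sigma^{-1}x,x\rangle$. It is the law of $S\,\Sigma^{1/2}\Theta$, with $\rho(s)\propto s^{n-1}g(s)$.

A Liouville distribution has density proportional to $g(\sum_ix_i)\prod_ix_i^{\alpha_i-1}$ on $(0,\infty)^n$. It is the law of $SZ$, where $Z$ is a Dirichlet vector of parameter $\alpha$ on $\{\sum_iz_i=1\}$ and $\rho(s)\propto s^{|\alpha|-1}g(s)$. Here $|\alpha|=\sum_i\alpha_i$.

In both cases the scale is regular as soon as $t\mapsto g(e^t)$ is log-concave, a condition which does not involve the dimension. It holds for every nonincreasing log-concave $g$, and for $g(s)=s^\delta e^{-s^\beta}$ with $\beta>0$. It also holds for the Student, logistic and inverted Dirichlet generators considered in [11].

**Theorem 4.1.** *Let $n\ge2$, and let $X$ be an elliptical vector, or a Liouville vector with all $\alpha_i\ge1$. Assume that its scale is regular. Then (1.1) holds, and half-spaces and centered Euclidean balls determine $\psi(X)$ up to a universal factor. In the elliptical case (1.2) holds. In the Liouville case,*
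$$C_P(X)\asymp m^2v_\alpha+\sup_{s\ge m}\left(\frac s{\kappa(s)}\cdot\frac{\|\alpha\|+\kappa(s)}{|\alpha|+\kappa(s)}\right)^2,\qquad v_\alpha=\max_i\frac{\alpha_i(|\alpha|-\alpha_i)}{|\alpha|^3}.\tag{4.1}$$

*Proof.* By Theorem 3.1 and Corollary 3.3, it suffices to estimate $M(p)$ and to show that $C_P(Z)\asymp\lambda_{\max}(\operatorname{Cov}Z)$. In the elliptical case, this is done in (A.1) and (A.2) below.

In the Liouville case, let $\Gamma$ have independent gamma coordinates of parameters $\alpha_i$, and put $T=\sum_i\Gamma_i$. Then $Z=\Gamma/T$ is independent of $T$.

Consider a monomial $\prod_i\Gamma_i^{2k_i}$ with $\sum_ik_i=k$. Multiplying it by $\|\Gamma\|^2$ multiplies its expectation by
$$\sum_i(\alpha_i+2k_i)(\alpha_i+2k_i+1)\le2(\|\alpha\|+2k)^2.$$
By induction, $(\mathbb E\|\Gamma\|^p)^{1/p}\le C(\|\alpha\|+p)$ for $p\ge1$. The reverse bound follows from Jensen's inequality and $(\mathbb E\Gamma_1^p)^{1/p}\ge cp$. In the same way, $(\mathbb ET^p)^{1/p}\asymp|\alpha|+p$. Independence now gives
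$$M(p)\asymp\frac{\|\alpha\|+p}{|\alpha|+p},\qquad p>0.$$

Let $\lambda=\lambda_{\max}(\operatorname{Cov}Z)$. The matrix $\operatorname{Cov}Z$ has zero row sums and negative off-diagonal entries. By Gershgorin's theorem, $\lambda\asymp\max_i\operatorname{Var}Z_i\asymp v_\alpha$.

To bound $C_P(Z)$ we compare with the gamma vector, as Barthe and Wolff [3] do for equal parameters. Let $\bar\alpha=\alpha/|\alpha|$ and
$$Y=\frac{\Gamma-T\bar\alpha}{|\alpha|}=\frac T{|\alpha|}(Z-\bar\alpha).$$
This is a linear image of independent log-concave variables. Tensorization gives $C_P(Y)\le12\lambda_{\max}(\operatorname{Cov}Y)\le24\lambda$. Since $|\alpha|\ge n$,
$$\mathbb E\|Y+\bar\alpha-Z\|^2=\frac{\operatorname{tr}\operatorname{Cov}Z}{|\alpha|}\le\lambda.$$
Every 1-Lipschitz function of $Z$ thus has variance at most $C\lambda$. Item 3 of Lemma 2.2 yields $\psi(Z)^2\le C\lambda$, and hence $C_P(Z)\asymp\lambda$. ∎

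**Example 4.1 (Weibull radius).** Consider the elliptical distribution with $g(s)=s^{\beta-n}e^{-s^\beta}$, where $1\le\beta\le2$. Here $m\asymp1$ and $\kappa(s)=\beta s^\beta$. Formula (1.2) gives
$$C_P(X)\asymp\sup_{p\ge1}p^{2/\beta-2}\,\frac{\operatorname{tr}\Sigma+p\lambda_{\max}(\Sigma)}{n+p}\asymp\frac{\operatorname{tr}\Sigma}n+\lambda_{\max}(\Sigma)\,n^{2/\beta-2}.$$
Take $\Sigma$ with unit diagonal and all other entries equal to $1/2$. Then $C_P(X)\asymp n^{2/\beta-1}$. Transport from the spherical case, as in [11, Proposition 4.1], gives a bound of order $n$ for every $\beta$.

On the other hand, $\mathbb E\|X\|^2\asymp1$. So the term $C_P(\|X\|)$ in (1.1) can neither be removed nor replaced by $\operatorname{Var}\|X\|$.

**Example 4.2 (Gamma Liouville distribution).** Let $g(s)=s^\delta e^{-s}$, with all $\alpha_i\ge1$ and $a=|\alpha|+\delta\ge1$. Then $m\asymp a$. The ratio $s/\kappa(s)$ is nonincreasing, is of order $\sqrt a$ at $m$, is at most $2$ for $s\ge2a$, and tends to one. The bracket in (4.1) is therefore at most
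$$C\sqrt a\,\frac{\|\alpha\|}{|\alpha|}+2\max\Big(1,\frac a{|\alpha|}\Big).$$
Lower bounds follow from $s=m$ and $s\to\infty$. Since $v_\alpha\ge1/(2|\alpha|^2)$, we obtain
$$C_P(X)\asymp1+a^2v_\alpha+a\,\frac{\|\alpha\|^2}{|\alpha|^2}.$$
When all $\alpha_i=1$, this is of order $1+a^2/n^2$, including in the range $\delta<0$ where the density is not log-concave. For $\delta\ge0$, the classical inequality deduced in [11, Corollary 3.2] has constant $a(a+1)/(n-1)$, which is larger by a factor of order $n$.

**Example 4.3 (heavy tails).** Let $Z\sim\mathcal N(0,\Sigma)$. For the Student distribution with $\gamma\ge1$ degrees of freedom, $S=(\gamma/\chi^2_\gamma)^{1/2}$. Then $m\asymp1$ and $\kappa(m)^{-2}\asymp\operatorname{Var}(\log S)\asymp1/\gamma$. With $\omega(r)=\max(1,r/r_0)$ we have $B=r_0/\kappa(m)$. The optimal constant for the weight $(1+\|x\|^2/\operatorname{tr}\Sigma)\,\mathrm{Id}$ is thus of order
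$$\lambda_{\max}(\Sigma)+\frac{\operatorname{tr}\Sigma}\gamma.$$

If instead $S$ is standard exponential and $\omega(r)=\max(1,r/r_0)^\theta$ with $0\le\theta\le1$, then
$$B\asymp r_0\sup_{s\ge1}s^{-\theta}\Big(1+\frac{s\lambda_{\max}(\Sigma)}{\operatorname{tr}\Sigma}\Big)^{(1-\theta)/2}.$$
The weighted inequality holds exactly when $\theta\ge1/3$, and its optimal constant is then of order $\operatorname{tr}\Sigma$.

## 5. Digression: concentration and logarithmic Sobolev inequalities

For a random vector $Y$ with an independent copy $Y'$, and for $p\ge2$, put
$$\Delta_p(Y)=\sup_{f\ 1\text{-Lipschitz}}\|f(Y)-f(Y')\|_{L^p}.$$
For a log-concave $Y$ with law $\nu$, Milman [16] proved that concentration implies isoperimetry. Combined with Markov's inequality, his theorem reads
$$\nu^+(U)\ge\frac{c\,v\,p}{\Delta_p(Y)},\qquad v=\min(\nu(U),1-\nu(U))>0,\quad p=\log\frac4v.\tag{5.1}$$
This principle survives multiplication by a log-concave scale. We write $C_{LS}$ for the optimal logarithmic Sobolev constant.

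**Proposition 5.1.** *Let $X=SZ$ have law $\mu$, where the scale $S$ and the base vector $Z$ are independent and both log-concave. Then, for $p\ge2$,*
$$\Delta_p(X)\asymp m\Delta_p(Z)+\Delta_p(\|X\|).$$
*For every Borel set $U$ with $v=\min(\mu(U),1-\mu(U))>0$,*
$$\mu^+(U)\ge\frac{c\,v\,p}{\Delta_p(X)},\qquad p=\log\frac8v.\tag{5.2}$$
*Consequently,*
$$C_P(X)\asymp\sup_{p\ge2}\frac{\Delta_p(X)^2}{p^2},\qquad C_{LS}(X)\asymp\sup_{p\ge2}\frac{\Delta_p(X)^2}p\asymp m^2C_{LS}(Z)+C_{LS}(\|X\|).$$

*Proof.* Put $D_p=M(p)\Delta_p(S)+m\Delta_p(Z)$. We have $\|S-m\|_{L^p}\le2\Delta_p(S)$ and $\Delta_p(Z)\le2M(p)$. Resampling one factor at a time gives
$$\Delta_p(X)\le M(p)\Delta_p(S)+\|S\|_{L^p}\Delta_p(Z)\le5D_p.\tag{5.3}$$
Conversely, $S\|Z\|$ and $S'\|Z\|$ both have the law of $\|X\|$. Comparing each with an independent copy gives $M(p)\Delta_p(S)\le2\Delta_p(\|X\|)\le2\Delta_p(X)$. Also,
$$m\Delta_p(Z)\le\Delta_p(X)+2\|S-m\|_{L^p}M(p)\le9\Delta_p(X).$$
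This proves the first assertion, and shows that $D_p\asymp\Delta_p(X)$.

For (5.2), put $a=eM(p)$ and $b=e\|S\|_{L^p}$. The event $\{S\le b,\ \|Z\|\le a\}$ fails with probability at most $2e^{-p}=v/4$. Let $Y$ be the vector $(aS,bZ)$ conditioned on this event, and let $\nu$ be its law. It is log-concave. Resampling again and using the second inequality of (5.3), we find $\Delta_p(Y)\le CD_p$.

On the support of $Y$, the map $(as,bz)\mapsto sz$ is $\sqrt2$-Lipschitz. The preimage $U'$ of $U$ in this support therefore satisfies
$$\nu^+(U')\le C\mu^+(U),\qquad\tfrac34v\le\min(\nu(U'),1-\nu(U'))\le\tfrac87v.$$
Applying (5.1) to $U'$ gives (5.2).

Finally, we use standard implications [1, 16]. For every $Y$ one has $\Delta_p(Y)^2\le Cp^2C_P(Y)$ and $\Delta_p(Y)^2\le Cp\,C_{LS}(Y)$. Conversely, an inequality $\mu^+(U)\ge v/L$ implies $C_P\le4L^2$, and $\mu^+(U)\ge v\sqrt{\log(1/v)}/L$ implies $C_{LS}\le CL^2$. With (5.2) these give the two suprema. With (5.1) they give $C_{LS}(Z)\asymp\sup_p\Delta_p(Z)^2/p$. The last equivalence then follows from the first assertion and $C_{LS}(\|X\|)\le C_{LS}(X)$. ∎

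This proposition fails if only $\log S$ is log-concave. Take $Z=1$, and let $S$ have density proportional to $s^{-2}$ on $[1,L]$, with $L$ large. The test function $(s-L/2)_+$ gives $C_P(X)\ge cL^2$, whereas
$$\sup_{p\ge2}\frac{\Delta_p(X)}p\le C\sup_{p\ge2}\frac{L^{1-1/p}}p\le\frac{CL}{\log L}.$$
Thus, in the generality of Theorem 3.1, exponential concentration does not control the Poincaré constant.

## 6. Application to Global Sensitivity Analysis

Let $X_I$ be a block of inputs, independent of the remaining inputs $X_{-I}$. For a model output $F=f(X_I,X_{-I})$, the total Sobol index and the weighted derivative-based index of the block are
$$\mathrm S_I^{\rm tot}=\frac{\mathbb E\operatorname{Var}(F\mid X_{-I})}{\operatorname{Var}F},\qquad\upsilon_{I,\omega}=\mathbb E\big[\omega(\|X_I\|)^2\|\nabla_If\|^2\big].$$
As in [11, Proposition 6.1], they are linked by the Poincaré constant of the block.

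**Proposition 6.1.** *Suppose that $X_I=SZ$ and $\omega$ satisfy the assumptions of Theorem 3.1, with $B<\infty$. Then, for every bounded Lipschitz model with $\operatorname{Var}F>0$,*
$$\mathrm S_I^{\rm tot}\le C\big(m^2C_P(Z)+B^2\big)\frac{\upsilon_{I,\omega}}{\operatorname{Var}F}.$$
*For each such block, the coefficient is optimal up to a universal factor.*

*Proof.* Apply Theorem 3.1 conditionally on $X_{-I}$. For optimality, consider models depending only on $X_I$. ∎

For the elliptical and Liouville blocks of Theorem 4.1, the order of the best coefficient is therefore given by a one-dimensional supremum, whatever the size of the block. The universal constants in our proofs are large. The result describes the dependence on the dimension and the parameters, and does not replace a numerical computation of the exact constant for small blocks.

## Appendix A. Properties of base vectors

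We prove Lemma 2.2. Each of its assertions remains true when $C_1$ is increased.

**Log-concave vectors.** Item 1 is Borell's lemma, and item 3 is the contrapositive of Milman's theorem.

For item 2, let $\nu$ be the law of $Z$, and suppose that $h$ vanishes on $\{\|z\|\le eM(p)\}$. Let $U=\{h>t\}$, with $t>0$, have positive measure. By Markov's inequality, $\nu(U)=e^{-q}$ for some $q\ge p$. With $r=e^2M(q)$,
$$\log\mathbb P(\|Z\|\le r)\ge\log(1-e^{-2q})\ge-\tfrac12e^{-q}.$$
Inequality (2.1) and Borell's lemma give
$$\nu(U)\le4e^2\,\frac{M(q)}q\,\nu^+(U)\le C\,\frac{M(p)}p\,\nu^+(U).$$
We integrate in $t$ and use the co-area inequality $\int_0^\infty\nu^+\{h>t\}\,dt\le\mathbb E\|\nabla h\|(Z)$ from [6].

**Linear images of the sphere.** Write $\lambda=\lambda_{\max}(\Sigma)$. For a standard Gaussian vector $N$ and $p\ge1$, one has $(\mathbb E\|\Sigma^{1/2}N\|^p)^{2/p}\asymp\operatorname{tr}\Sigma+p\lambda$. Since $\|N\|$ is independent of $N/\|N\|$,
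$$M(p)^2\asymp\frac{\operatorname{tr}\Sigma+p\lambda}{n+p},\qquad p>0.\tag{A.1}$$
This gives item 1.

Spherical isoperimetry gives $\psi(Z)\le\sqrt\lambda\,\psi(\Theta)\le C\sqrt{\lambda/n}$. Moreover $\mathbb P(\Theta_1\ge c/\sqrt n)\ge1/4$. Item 3 follows by taking for $U$ a half-space whose boundary passes through the origin and is orthogonal to the longest axis. We also obtain
$$C_P(Z)\asymp\lambda/n=\lambda_{\max}(\operatorname{Cov}Z).\tag{A.2}$$

For item 2, put $r=C_1M(p)$. If $p>n$ and $C_1$ is large, then $r\ge\sqrt\lambda$ by (A.1), so $h(Z)=0$. If $p\le n$ and $C_1$ is large, then (A.1) gives $nr^2\ge4\operatorname{tr}\Sigma$ and $nr^2\ge2p\lambda$.

On the sphere, the function $u(\theta)=\frac12\langle\Sigma\theta,\theta\rangle$ satisfies
$$\Delta_{\mathbb S}u=\operatorname{tr}\Sigma-n\|\Sigma^{1/2}\theta\|^2,\qquad\|\nabla_{\mathbb S}u\|\le\sqrt\lambda\,\|\Sigma^{1/2}\theta\|.$$
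Integrating by parts against $h(Z)/\|Z\|$, we find
$$\mathbb E\Big[h(Z)\Big(n\|Z\|-\frac{\operatorname{tr}\Sigma}{\|Z\|}\Big)\Big]\le\lambda\,\mathbb E\Big[\|\nabla h\|(Z)+\frac{h(Z)}{\|Z\|}\Big].$$
Since $\lambda\le\operatorname{tr}\Sigma\le nr^2/4$ and $h$ vanishes for $\|z\|\le r$, it follows that
$$\mathbb Eh(Z)\le\frac{2\lambda}{nr}\,\mathbb E\|\nabla h\|(Z)\le\frac rp\,\mathbb E\|\nabla h\|(Z).$$
This is item 2. ∎
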